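# Estimation of the reaction term of a linear parabolic SPDE in two space dimensions when the memory of the noise is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the reaction parameter of a linear parabolic SPDE on the unit square can be told apart from memory in the driving noise when the temporal law of the noise is unknown. Without diffusion it cannot. We show that as the diffusivity $\nu$ tends to zero it can nevertheless be estimated at the rate $\nu^{1/2}$, from continuous or discrete data. For Gaussian noise the estimator is semiparametrically efficient, without any regularity assumption on the covariance beyond continuity of the paths. White noise is the unique least favourable stationary Gaussian noise, and it is least favourable to leading order among all Gaussian noises active from time zero. For fixed $\nu$, different reaction parameters give singular laws whatever the Gaussian noises are. This fails for non-Gaussian noise, where the rate $\nu^{1/2}$ cannot be improved in general.

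**Keywords and phrases.** Coloured noise, least favourable distribution, reaction parameter, semiparametric efficiency, small diffusivity, Volterra operators.

## 1 Introduction

Linear parabolic stochastic partial differential equations (SPDEs) describe quantities that diffuse, relax and are pushed by a fluctuating environment. Sea surface temperature anomalies are a standard example, see Piterbarg and Ostrovskii [15]. The forcing is usually taken to be white in time. This assumption matters for inference on the reaction term, because persistence in the data may come from weak damping or from persistent forcing.

On $D=(0,1)^2$ and for $t\in[0,1]$, consider

$$
dX_t=(-\nu\mathcal A+\theta)X_t\,dt+dW_t,\qquad X_0=0,\qquad W_t=\sum_{l\in\mathbb N^2}\mu_l^{-\alpha/2}w_l(t)e_l .
\tag{1.1}
$$

Here $-\mathcal A=\partial_y^2+\partial_z^2+\kappa\partial_y+\eta\partial_z$ has Dirichlet boundary conditions, $e_l$ are its eigenfunctions and $\mu_l=\pi^2|l|^2$. The constants $\nu\in(0,1)$, $\alpha>0$, $\kappa$ and $\eta$ are known. The reaction parameter $\theta$ is an interior point of a compact interval $\Theta$.

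When the $w_l$ are independent Brownian motions with a common variance, this is the model of Tonaki, Kaino and Uchida [17], started at zero. Building on Gaudlitz and Reiß [6], they estimate $\theta$ by weighted least squares and reach the rate $\nu^{1/2}$ as $\nu\to0$. We assume only that the $w_l$ are independent copies of a process $w$ whose law $\gamma$ is unknown.

For noise that is white in time, Huebner and Rozovskii [9] showed that dimension two is the threshold at which one path determines the reaction parameter. Recent work in the white case treats measurement errors (Pasemann and Reiß [14]) and unknown spatial damping (Tonaki et al. [18]). Cialenco, Lototsky and Pospíšil [4] extended [9] to fractional noise with known Hurst index at least $1/2$, and asked how an unknown index could be handled. For other estimators under fractional noise, see Kříž [11] and Kříž and Šnupárková [12]. For scalar models observed over a long time, the asymptotic information is known to equal that of white noise for fractional noise (Kleptsyna and Le Breton [10]) and for regular stationary sequences (Brouste, Cai and Kleptsyna [2]). All these works specify the temporal covariance.

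Our question is the following. *Can $\theta$ be recovered when nothing is known about the memory of the noise, and which memory is the worst?*

There are two reasons for doubt. First, if $\nu=0$, then $\theta$ is not identifiable, since the solution for any $\theta$ can itself serve as the noise for $\theta=0$. Second, let $x_l$ be the normalized Fourier coefficients of $X$. If $w$ has $C^1$ paths, then any finite-mode version of the continuous-data estimator of [17] has the form

$$
\frac{\sum_l q_l\bigl(x_l(1)^2/2+\nu\lambda_l\int_0^1x_l^2\bigr)}{\sum_lq_l\int_0^1x_l^2},\qquad q_l>0,
$$

where $\lambda_l>0$ are the eigenvalues of $\mathcal A$. This is positive whatever the sign of $\theta$, however short the correlation time of the noise.

We show that $\theta$ can be recovered all the same, because diffusion passes the same unknown noise law through many different known filters. We construct an estimator with rate $\nu^{1/2}$ for every law with four moments, and prove that it is efficient for Gaussian laws. We then prove two information inequalities which identify white noise as the worst case. They imply that, at high resolution, complete ignorance of a stationary Gaussian noise is compensated by observing four times as many frequencies in each space direction.

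Identification through heterogeneous covariances is familiar in econometrics, see Rigobon [16], and our regularized weights are in the spirit of Carrasco and Florens [3]. To our knowledge, the results on unknown memory and both information inequalities are new.

The results are stated in Section 2 and illustrated by explicit examples in Section 3. All proofs are in Section 4.

## 2 Main results

### 2.1 Setting and notation

The eigenpairs of $\mathcal A$ are

$$
\lambda_l=\mu_l+\frac{\kappa^2+\eta^2}{4},\qquad e_l(y,z)=2\sin(\pi l_1y)\sin(\pi l_2z)e^{-(\kappa y+\eta z)/2}.
$$

Put $u_l=\nu\lambda_l$. The solution of (1.1) is $X_t=\sum_l\mu_l^{-\alpha/2}x_l(t)e_l$, in general in a Sobolev space of negative order, where

$$
x_l(t)+(u_l-\theta)\int_0^tx_l(s)\,ds=w_l(t).
$$

Its law is denoted by $\mathbf P_{\theta,\gamma}$. We use three nested conditions.

- **[A1]** $w$ is centred and continuous, $w(0)=0$, and $0<\mathbb E\|w\|_\infty^4<\infty$.
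- **[A2]** [A1] holds and $w$ is Gaussian.
- **[A3]** [A2] holds and $w(1)-w(1-\cdot)$ has the same law as $w$.

Under [A2], stationary increments imply [A3].

On $L^2=L^2(0,1)$ we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm, and $K^\top$ for the adjoint. The Hilbert–Schmidt (HS) inner product and norm are $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$. Let $\Sigma=\mathbb E[w\otimes w]$.

For $k\in L^1(0,1)$, let $[k]$ be the convolution operator $[k]f(t)=\int_0^tk(t-s)f(s)\,ds$. These operators commute and have no nonzero eigenvalues. Set

$$
R_a=[e^{-a\,\cdot}],\qquad V=R_0,\qquad R_\infty=0 .
$$

Then $R_a=V(I+aV)^{-1}$, and for finite $a,b$,

$$
R_a-R_b=(b-a)R_aR_b,\qquad (I+bV)(I+aV)^{-1}=I+(b-a)R_a=\exp\int_a^bR_s\,ds .
\tag{2.1}
$$

For a trial value $\vartheta$, define the residual

$$
r_l^\vartheta=x_l+(u_l-\vartheta)Vx_l=\bigl(I+(\theta-\vartheta)R_{u_l-\theta}\bigr)w_l .
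\tag{2.2}
$$

At $\vartheta=\theta$ the residuals are identically distributed.

For a convolution operator $K$ and $\epsilon>0$, let $C(K)=K\Sigma+\Sigma K^\top$ and

$$
\mathcal J_\epsilon(K)=\tfrac12\bigl\|(\Sigma+\epsilon)^{-1/2}C(K)(\Sigma+\epsilon)^{-1/2}\bigr\|_2^2,\qquad
\mathcal J(K)=\lim_{\epsilon\downarrow0}\mathcal J_\epsilon(K)\in[0,\infty].
$$

The limit is increasing. For Gaussian $w$, $\mathcal J(K)$ is the usual expression for the Fisher information at $\delta=0$ in the observation $(I+\delta K)w$. In particular, $\mathcal J(R_a)$ is the information about $a$ in the Langevin equation $dx=-ax\,dt+dw$ on $[0,1]$.

For a frequency cutoff $\Lambda\ge1$, put

$$
\bar R=\frac1\Lambda\int_0^\Lambda R_{u-\theta}\,du,\qquad K(u)=R_{u-\theta}-\bar R,
$$

$$
\mathcal I_\Lambda=\frac1{4\pi}\int_0^\Lambda\mathcal J(K(u))\,du
=\frac1{4\pi\Lambda}\iint_{-\theta<a<b<\Lambda-\theta}\mathcal J(R_a-R_b)\,da\,db .
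\tag{2.3}
$$

Define $\mathcal I_{\Lambda,\epsilon}$ in the same way from $\mathcal J_\epsilon$. The second equality in (2.3) is the usual variance identity for $\mathcal J_\epsilon$, followed by monotone convergence.

### 2.2 Estimation of $\theta$ from continuous observations

We observe the paths $x_l$ with $u_l\le\Lambda$. Their number $n_\Lambda$ is about $\Lambda/(4\pi\nu)$. Let

$$
P(u,\vartheta)=4\pi\nu\sum_{u_l\le u}r_l^\vartheta\otimes r_l^\vartheta .
$$

Let $\tilde\theta$ minimize $\int_0^1\|P(u,\vartheta)-uP(1,\vartheta)\|_2^2\,du$ over $\vartheta\in\Theta$, and put $\hat\Sigma=P(1,\tilde\theta)$. For $\epsilon\in(0,1]$, define

$$
\hat K(u)=R_{u-\tilde\theta}-\frac1{n_\Lambda}\sum_{u_m\le\Lambda}R_{u_m-\tilde\theta},\qquad
\hat\Gamma(u)=(\hat\Sigma+\epsilon)^{-1}\bigl(\hat K(u)\hat\Sigma+\hat\Sigma\hat K(u)^\top\bigr)(\hat\Sigma+\epsilon)^{-1},
$$

$$
\Psi(\vartheta)=4\pi\nu\sum_{u_l\le\Lambda}\bigl\langle\hat\Gamma(u_l)r_l^\vartheta,r_l^\vartheta\bigr\rangle .
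$$

The function $\Psi$ is a polynomial of degree at most two. The estimator $\hat\theta$ is its real zero nearest to $\tilde\theta$, or $\tilde\theta$ if there is none. The weights $\hat\Gamma(u_l)$ sum to zero, which removes the unknown $\Sigma$ from the estimating equation. No stochastic integral is needed.

The tuning parameters may depend on $\nu$, subject to the following condition.

- **[B1]** $\Lambda+\epsilon^{-1}=O(\nu^{-c})$ for every $c>0$.

Write $\Gamma(u)=(\Sigma+\epsilon)^{-1}C(K(u))(\Sigma+\epsilon)^{-1}$ and

$$
v_{\Lambda,\epsilon}=\frac1{16\pi\,\mathcal I_{\Lambda,\epsilon}^2}\int_0^\Lambda\operatorname{Var}\langle\Gamma(u)w,w\rangle\,du .
$$

**Theorem 2.1.** *Assume [A1] and [B1]. Then $\mathcal I_{\Lambda,\epsilon}>0$, and the following hold as $\nu\to0$.*

1. *If $\Lambda$ and $\epsilon$ are fixed, then $\nu^{-1/2}(\hat\theta-\theta)\overset d\to N(0,v_{\Lambda,\epsilon})$.*
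2. *Under [A2], if $\Lambda$ is fixed and $\epsilon\to0$, then $\nu^{-1/2}(\hat\theta-\theta)\overset d\to N(0,1/\mathcal I_\Lambda)$, where $1/\infty=0$.*
3. *Under [A2], if $\Lambda\to\infty$ and $\epsilon\to0$, then $\hat\theta-\theta=o_{\mathbf P}(\nu^{1/2})$.*

**Remark 1.** With $\Lambda=\epsilon^{-1}=\log(e/\nu)$, one estimator converges faster than $\nu^{1/2}$ for every Gaussian noise. In case (2) with $\mathcal I_\Lambda<\infty$, the proof also gives $-\Psi'(\hat\theta)/(8\pi)\to\mathcal I_\Lambda$ in probability. Hence confidence intervals require no knowledge of $\gamma$.

### 2.3 Estimation of $\theta$ from discrete observations

Suppose now that the data are $X_{t_i}(y_j,z_k)$ with $t_i=i/N$, $y_j=j/M_1$ and $z_k=k/M_2$. Let $M=M_1\wedge M_2$. In the definition of $\hat\theta$, replace $x_l$ by

$$
\hat x_l(t)=\frac{\mu_l^{\alpha/2}}{M_1M_2}\sum_{j=1}^{M_1-1}\sum_{k=1}^{M_2-1}X_{t_i}(y_j,z_k)\,e_l(y_j,z_k)\,e^{\kappa y_j+\eta z_k},\qquad t\in[t_i,t_{i+1}).
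$$

We need two further conditions.

- **[C1]** $\mathbb E(w(t)-w(s))^2\lesssim|t-s|^{2\rho}$ for some $\rho\in(0,1]$ with $\alpha+2\rho>1$.
- **[C2]** $N^{-2\rho}+(\nu M^2)^{-\alpha-2\rho}=O(\nu^{1+c})$ for some $c>0$.

**Theorem 2.2.** *Under [A1] and [C1], the point values of $X$ are defined in $L^2(\Omega)$. If [C2] also holds, Theorem 2.1 remains true for the estimator computed from the $\hat x_l$.*

**Remark 2.** The estimator does not use $\rho$. Its sampling requirements are milder than those of [17] even for Brownian noise. If $N=\nu^{-\mathrm n}$ and $M^2=\nu^{-\mathrm m}$, then [C2] with $\rho=1/2$ reads $\mathrm n>1$ and $\mathrm m>1+1/(1+\alpha)$. Asymptotic normality in [17, Corollary 2.4] requires $\mathrm n>1$ and $\mathrm m>2\mathrm n+2$.

### 2.4 Efficiency and the least favourable noise

We first show that $\mathcal I_\Lambda$ is the efficient information.

**Theorem 2.3.** *Assume [A2] and fix $\Lambda$ with $\mathcal I_\Lambda<\infty$. There are Gaussian laws $\gamma_\delta$, with $\gamma_0=\gamma$, such that all estimators $T_\nu$ based on $\{x_l:u_l\le\Lambda\}$ satisfy*

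$$
\lim_{c\to\infty}\liminf_{\nu\to0}\sup_{|\delta|\le c\sqrt\nu}\nu^{-1}\,\mathbb E_{\theta+\delta,\gamma_\delta}(T_\nu-\theta-\delta)^2\ge\frac1{\mathcal I_\Lambda}.
$$

*For fixed $h$ and $\delta=h\sqrt\nu$, the estimator in Theorem 2.1(2) satisfies $\nu^{-1/2}(\hat\theta-\theta-\delta)\overset d\to N(0,1/\mathcal I_\Lambda)$ under $\mathbf P_{\theta+\delta,\gamma_\delta}$. If $w$ is a multiple of Brownian motion, the $\gamma_\delta$ can be chosen to have stationary increments.*

The next theorem is our central result. Define

$$
\mathcal I_\Lambda^{\rm W}=\frac1{4\pi}\int_0^1(1-t)e^{2\theta t}\left\{\frac{1-e^{-2\Lambda t}}{2t}-\frac{(1-e^{-\Lambda t})^2}{\Lambda t^2}\right\}dt .
\tag{2.4}
$$

Then $\mathcal I_\Lambda^{\rm W}=(8\pi)^{-1}\log\Lambda+O(1)$. Let $\tau=1-\inf\{t:\mathbb Ew(t)^2>0\}\in(0,1]$ be the length of time for which the noise has been active.

**Theorem 2.4.**

1. *Assume [A3]. For $-\infty<a<b\le\infty$ and $[k]=R_a-R_b$,*
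$$
\mathcal J([k])\ge\int_0^1(1-t)k(t)^2\,dt,
\tag{2.5}
$$
*with equality if and only if $w$ is a multiple of Brownian motion. Consequently $\mathcal I_\Lambda\ge\mathcal I_\Lambda^{\rm W}$ for every $\Lambda$, with the same case of equality.*

2. *Under [A2] alone,*
$$
\liminf_{\Lambda\to\infty}\frac{\mathcal I_\Lambda}{\log\Lambda}\ge\frac{\tau}{8\pi}.
$$

**Remark 3.** (1) With $b=\infty$, (2.5) concerns a single Langevin equation on a finite interval. Among Gaussian noises with stationary increments, white noise uniquely minimizes the information about the drift, for every value of the drift.

(2) By Theorems 2.1, 2.3 and 2.4, the best worst-case asymptotic variance of a regular estimator over stationary Gaussian noises is exactly $1/\mathcal I_\Lambda^{\rm W}$, and $\hat\theta$ attains it.

(3) If the noise is known to be white, the information $\mathcal I_\Lambda^{0}$ is (2.4) without the second term in braces. Since $\int_0^\infty(1-e^{-s})^2s^{-2}ds=2\log2$, both $\mathcal I^0_\Lambda-\mathcal I_\Lambda^{\rm W}$ and $\mathcal I^0_{16\Lambda}-\mathcal I^0_\Lambda$ tend to $(\log16)/(8\pi)$. Therefore

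$$
\mathcal I^{\rm W}_{16\Lambda}-\mathcal I^0_\Lambda\to0\qquad(\Lambda\to\infty).
$$

This is the factor four per space direction mentioned in the introduction.

### 2.5 Identification for fixed diffusivity

**Theorem 2.5.** *Suppose that the whole path of $X$ is observed.*

1. *If $\gamma$ and $\gamma'$ satisfy [A2] and $\theta\ne\theta'$, then $\mathbf P_{\theta,\gamma}$ and $\mathbf P_{\theta',\gamma'}$ are mutually singular for every $\nu$.*
2. *There is a law $\gamma$ satisfying [A1], with all moments finite, for which the Kullback–Leibler divergence satisfies*
$$
\mathrm{KL}(\mathbf P_{\theta,\gamma},\mathbf P_{\theta',\gamma})\lesssim(\theta-\theta')^2/\nu,\qquad\theta,\theta'\in\Theta,\ \nu\in(0,1).
$$
*These laws are equivalent, and no estimator has error $o_{\mathbf P}(\nu^{1/2})$ uniformly on $\Theta$, even if $\gamma$ is known.*

**Remark 4.** Part (1) extends the two-dimensional singularity in [9] and [4] to arbitrary, and possibly different, Gaussian memories. Its one-dimensional analogue is false already for white noise [9]. We do not construct an estimator for fixed $\nu$. Also, Theorem 2.1 is not uniform in $\gamma$, and Example 3 below shows that it cannot be.

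## 3 Examples

Let $B$ be a standard Brownian motion. The computations use $\mathcal J(K)=\|K\|_{2,H}^2$, the squared HS norm on the Cameron–Martin space; see (F3) in Section 4.

**Example 1.** Let $w$ be fractional Brownian motion with index $\mathsf H\ge1/2$. The formula in the proof of [4, Lemma A.1] gives

$$
\mathcal J(R_a)=\frac1{2a}+\frac{1/\sin(\pi\mathsf H)-2}{4a^2}+O(a^{-3}),\qquad a\to\infty .
$$

The second term is smallest at $\mathsf H=1/2$, in agreement with (2.5).

**Example 2.** Let $w(t)=B(t)+\sqrt s\,\xi t$, where $\xi$ is an independent standard normal variable. Then

$$
\mathcal J(R_0)=\frac12+\frac{s^2}{12(1+s)} .
$$

Thus adding a random constant to white noise strictly increases the information.

**Example 3.** Let $w(t)=\int_0^te^{cs}dB(s)$. Then $\mathcal J([k])=\int_0^1(1-t)e^{-2ct}k(t)^2dt$, so $\mathcal I_\Lambda\to0$ as $c\to\infty$. Hence [A3] cannot be dropped from Theorem 2.4(1).

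**Example 4.** Let $w(t)=B((t-1+\tau)_+)$. Then $\mathcal J([k])=\int_0^\tau(\tau-t)k(t)^2dt$, and equality holds in Theorem 2.4(2).

## 4 Proofs

Under [A2], let $H=\Sigma^{1/2}L^2$ be the Cameron–Martin space. It embeds continuously in $C[0,1]$. Let $\mathcal G\subset L^2(\Omega)$ be the closed span of the variables $w(t)$. For an operator bounded on $H$, we write $K^*$ for its adjoint in $H$. We write $\|K\|_{2,H}$ for the HS norm on $H$, which is infinite if $KH\not\subset H$. Put $|f|=\|\Sigma^{1/2}f\|$.

We use the following facts, in which $K$ is a convolution operator.

**(F1)** In an eigenbasis of $\Sigma$ with eigenvalues $s_i$, we have $2\mathcal J(K)=\sum_{i,j}C(K)_{ij}^2/(s_is_j)$, where $0/0=0$. So if $\mathcal J(K)<\infty$, there is a symmetric operator $\mathbf c$ on $\mathcal G$, with squared HS norm $2\mathcal J(K)$, such that

$$
\mathbb E\bigl[\ell(Kw)\ell'(w)+\ell(w)\ell'(Kw)\bigr]=\mathbb E\bigl[\ell(w)\,\mathbf c\,\ell'(w)\bigr]
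$$

for bounded functionals $\ell,\ell'$ on $L^2$. By mollification and dominated convergence, this extends to bounded functionals on $C[0,1]$.

**(F2)** By Douglas' lemma [5], $KH\subset H$ if and only if $|K^\top f|\lesssim|f|$ on $L^2$. In that case $K$ is bounded on $H$, and the formula in (F1) gives $2\mathcal J(K)=\|K+K^*\|_{2,H}^2$.

**(F3)** A compact operator with no nonzero eigenvalue is quasinilpotent. If its real part is HS, then the operator is HS and its real and imaginary parts have equal HS norms (Sakhnovich's theorem, see [8, Chapter I]). Hence, if $K$ is compact on $H$ and $\mathcal J(K)<\infty$, then $\mathcal J(K)=\|K\|_{2,H}^2$.

**(F4)** (Feldman–Hájek, see [1].) Two centred Gaussian measures are equivalent or singular. They are equivalent if and only if they have the same Cameron–Martin space and the covariance of one relative to the other is $I+Y$ with $Y$ an HS operator. If $\chi_j$ are the eigenvalues of $Y$, the log-likelihood ratio is

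$$
\tfrac12\sum_j\Bigl\{\frac{\chi_j}{1+\chi_j}\xi_j^2-\log(1+\chi_j)\Bigr\},
$$

where the $\xi_j$ are independent standard normal variables under the reference measure.

**(F5)** (Cartwright–Levinson, see [13, Lecture 17].) Let $m$ be a finite signed measure whose support has convex hull $[0,\tau']$, $\tau'>0$. Consider the zeros of $\int e^{-zs}dm(s)$ with $|z|\le r$. Each of the sectors $|\arg z\mp\pi/2|<\varepsilon$, for $0<\varepsilon<\pi/2$, contains $\tau'r/(2\pi)+o(r)$ of them, and $o(r)$ lie outside both sectors.

### 4.1 Proof of Theorem 2.1

We write $\tilde O(\nu^c)$ for a quantity that is $O(\nu^{c'})$ for every $c'<c$, and likewise $\tilde O_{\mathbf P}(\nu^c)$. The theorem rests on the following expansion, which also covers approximate data.

**Proposition 4.1.** *Assume [A1] and [B1]. Let $\hat\theta$ be computed from paths $\hat x_l$ such that*

$$
\max_{u_l\le\Lambda}\mathbb E\|\hat x_l-x_l\|^2=\tilde O(\nu^{1+c})\quad\text{for some }c>0 .
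\tag{4.1}
$$

*Then $\mathcal I_{\Lambda,\epsilon}\ge\mathcal I_{1,1}>0$ and $\nu^{-1/2}(\hat\theta-\theta)=Z_\nu+o_{\mathbf P}(1)$, where*

$$
Z_\nu=\frac{\sqrt\nu}{2\mathcal I_{\Lambda,\epsilon}}\sum_{u_l\le\Lambda}\langle\Gamma(u_l),w_l\otimes w_l-\Sigma\rangle_2,\qquad
\operatorname{Var}Z_\nu=v_{\Lambda,\epsilon}+o(1).
$$

In case (1), $Z_\nu$ is a sum of $O(1/\nu)$ independent centred terms, each bounded by a constant times $\sqrt\nu\,\|w_l\otimes w_l-\Sigma\|_2$. Lindeberg's condition follows from [A1].

Under [A2], in the eigenbasis of $\Sigma$,

$$
\operatorname{Var}\langle\Gamma(u)w,w\rangle=2\sum_{i,j}\frac{s_is_j\,C(K(u))_{ij}^2}{(s_i+\epsilon)^2(s_j+\epsilon)^2}\le4\mathcal J_\epsilon(K(u)).
$$

Therefore $v_{\Lambda,\epsilon}\le1/\mathcal I_{\Lambda,\epsilon}$. This proves (2) when $\mathcal I_\Lambda=\infty$. When $\mathcal I_\Lambda<\infty$, monotone convergence gives $v_{\Lambda,\epsilon}\to1/\mathcal I_\Lambda$. The fourth moments of the terms of $Z_\nu$ add up to $\tilde O(\nu)$, so Lyapunov's theorem gives (2).

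Since $4\pi\mathcal I_{\Lambda,\epsilon}=\min_K\int_0^\Lambda\mathcal J_\epsilon(R_{u-\theta}-K)\,du$, the quantity $\mathcal I_{\Lambda,\epsilon}$ is nondecreasing in $\Lambda$ and in $1/\epsilon$. In case (3) it therefore tends to $\sup_\Lambda\mathcal I_\Lambda$. This is infinite by Theorem 2.4(2), whose proof is independent of the present one. Thus (3) follows. ∎

#### 4.1.1 Proof of Proposition 4.1

Put $C_a=C(R_a)$ and $F_a=R_a\Sigma R_a^\top$.

**Step 1.** We show that for every real $\delta$, the map $a\mapsto C_a+\delta F_a$ is not constant on any interval. The map is analytic and tends to zero as $a\to\infty$, so otherwise it would vanish on $\mathbb R$. By (2.1),

$$
F_a-F_{a+\delta}=\delta R_{a+\delta}(C_a+\delta F_a)R_{a+\delta}^\top,\qquad\partial_aF_a=-R_aC_aR_a^\top .
$$

Then $F_a$ would be periodic if $\delta\neq0$ and constant if $\delta=0$. Since $F_a\to0$ and $R_a$ is injective, this would force $\Sigma=0$. The case $\delta=0$ gives $\mathcal I_{1,1}>0$, and $\mathcal I_{\Lambda,\epsilon}\ge\mathcal I_{1,1}$ by the monotonicity noted above.

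**Step 2.** Write $\delta=\theta-\vartheta$ and $P(u,\vartheta)=P_0(u)+\delta P_1(u)+\delta^2P_2(u)$. Let

$$
n(u)=4\pi\nu\,\#\{l:u_l\le u\},\qquad\Xi(u)=4\pi\nu\sum_{u_l\le u}(w_l\otimes w_l-\Sigma).
$$

Counting lattice points in a quarter disc gives $n(u)=u+O(\sqrt{\nu\Lambda})$ on $[0,\Lambda]$. Integration by parts then gives, for $C^1$ functions $\Phi$ and $u\le\Lambda$,

$$
\int_0^u\Phi\,dn=\int_0^u\Phi(s)\,ds+O\bigl(\Lambda^{3/2}\sqrt\nu\,\|\Phi\|_{C^1}\bigr).
\tag{4.2}
$$

For exact data, $P_0=n\Sigma+\Xi$. The operators $R_a$ and their first two derivatives are uniformly bounded for $a\ge-\max\Theta$. Hence (2.2), independence, [A1] and (4.2) yield, uniformly in $u\le\Lambda$,

$$
\mathbb E\|\Xi(u)\|_2+\mathbb E\Bigl\|P_1(u)-\int_0^uC_{s-\theta}\,ds\Bigr\|_2+\mathbb E\Bigl\|P_2(u)-\int_0^uF_{s-\theta}\,ds\Bigr\|_2=\tilde O(\nu^{1/2}).
\tag{4.3}
$$

By (4.1) and the Cauchy–Schwarz inequality, replacing $x_l$ by $\hat x_l$ changes each $P_j(u)$ by $\tilde O(\nu^{(1+c)/2})$ in expected HS norm. So (4.3) persists for approximate data.

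**Step 3.** By (4.3), in $L^2$ of $u\in(0,1)$ and uniformly in $\vartheta\in\Theta$,

$$
P(u,\vartheta)-uP(1,\vartheta)=\delta\,m_\delta(u)+\tilde O_{\mathbf P}(\nu^{1/2}),\qquad
m_\delta(u)=\Bigl(\int_0^u-\,u\int_0^1\Bigr)(C_{s-\theta}+\delta F_{s-\theta})\,ds .
$$

By Step 1 and compactness, the norm of $m_\delta$ is bounded away from zero. Comparing the contrast at $\tilde\theta$ and at $\theta$ gives $\tilde\theta-\theta=\tilde O_{\mathbf P}(\nu^{1/2})$. It follows that $\|\hat\Sigma-\Sigma\|_2=\tilde O_{\mathbf P}(\nu^{1/2})$.

The operators $(\hat\Sigma+\epsilon)^{-1}$ and $(\Sigma+\epsilon)^{-1}$ have norm at most $\epsilon^{-1}$ and differ by at most $\epsilon^{-2}\|\hat\Sigma-\Sigma\|_2$. With [B1] and (4.2), we obtain for the HS-valued $C^1$ norm on $[0,\Lambda]$

$$
\|\Gamma\|_{C^1}=\tilde O(1),\qquad\|\hat\Gamma-\Gamma\|_{C^1}=\tilde O_{\mathbf P}(\nu^{1/2}).
\tag{4.4}
$$

**Step 4.** We have $\Psi=\Psi_0+\delta\Psi_1+\delta^2\Psi_2$ with $\Psi_j=\int_0^\Lambda\langle\hat\Gamma,dP_j\rangle_2$. If $Q(0)=0$, then

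$$
\Bigl|\int_0^\Lambda\langle\Phi,dQ\rangle_2\Bigr|\le\|\Phi\|_{C^1}\Bigl(\|Q(\Lambda)\|_2+\int_0^\Lambda\|Q(u)\|_2\,du\Bigr).
$$

This bound is pathwise, so $\Phi$ may depend on the data. We combine it with (4.3), (4.4) and the identities $\int\hat\Gamma\,dn=0$ and $\int\Gamma\,du=0$. The result is

$$
\Psi_0=\int_0^\Lambda\langle\Gamma,d\Xi\rangle_2+o_{\mathbf P}(\nu^{1/2})=\tilde O_{\mathbf P}(\nu^{1/2}),\qquad
\Psi_1=8\pi\mathcal I_{\Lambda,\epsilon}+\tilde O_{\mathbf P}(\nu^{1/2}),\qquad
\Psi_2=\tilde O_{\mathbf P}(1).
$$

With probability tending to one, $\Psi$ is strictly monotone and changes sign on $|\delta|\le\nu^{1/4}$. Its zero there satisfies $\delta=-\Psi_0/\Psi_1+\tilde O_{\mathbf P}(\nu)$, and by Step 3 it is the zero nearest to $\tilde\theta$. This gives the expansion. The formula for the variance follows from (4.2) and (4.4). ∎

### 4.2 Proof of Theorem 2.2

With $a=u_l-\theta$, we have

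$$
x_l(t)=e^{-at}w_l(t)+a\int_0^te^{-a(t-s)}\bigl(w_l(t)-w_l(s)\bigr)ds .
$$

Thus $\|x_l\|_\infty\lesssim\|w_l\|_\infty$, and [C1] gives $\mathbb Ex_l(t)^2\lesssim(1+u_l)^{-2\rho}$. Since $\alpha+2\rho>1$, the series for $X_t(y,z)$ converges in $L^2(\Omega)$.

Let $u_l\le\Lambda$. By [B1] and [C2], $l_i<M_i$ for small $\nu$. Discrete orthogonality of sines gives

$$
\hat x_l(t_i)-x_l(t_i)=\mu_l^{\alpha/2}\sum_m\pm\mu_m^{-\alpha/2}x_m(t_i),
$$

where the sum is over $m\ne l$ with $m_1\equiv\pm l_1 \pmod{2M_1}$ and $m_2\equiv\pm l_2\pmod{2M_2}$. For each $j\in\mathbb N_0^2\setminus\{0\}$, exactly one such $m$ lies in the box $\prod_{i=1,2}(j_iM_i,(j_i+1)M_i)$. Hence the second moment of this difference is at most a constant times

$$
\mu_l^\alpha\nu^{-2\rho}\sum_{j\ne0}(M|j|)^{-2\alpha-4\rho}\lesssim\Lambda^\alpha(\nu M^2)^{-\alpha-2\rho}.
$$

The equation for $x_l$ also gives $\mathbb E(x_l(t)-x_l(t_i))^2\lesssim\Lambda^2N^{-2\rho}$ on $[t_i,t_{i+1})$. So (4.1) holds, and Section 4.1 applies. ∎

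### 4.3 Proof of Theorem 2.3

Finiteness of $\mathcal I_\Lambda$ controls only the symmetric parts of the operators $K(u)$. The next proposition shows that it controls the operators themselves.

**Proposition 4.2.** *Assume [A2] and $\mathcal I_\Lambda<\infty$ for some $\Lambda$. Then $a\mapsto R_a-R_0$ is an analytic map from $\mathbb R$ to the HS operators on $H$. In particular, $V^2$ and $V^3$ map $H$ into itself, and $\mathcal J(R_a-R_b)=\|R_a-R_b\|_{2,H}^2$ for all real $a,b$.*

Let $\gamma_\delta$ be the law of $e^{-\delta\bar R}w$. Observing the $x_l$ is equivalent to observing the $r_l^\theta$. Under $\mathbf P_{\theta+\delta,\gamma_\delta}$ these are independent, and by (2.1) and (2.2) they have the laws of $T_lw$, where

$$
T_l=\exp\int_0^\delta(R_{u_l-\theta-s}-\bar R)\,ds .
$$

By Proposition 4.2, the covariance of $T_lw$ relative to $\gamma$ is $T_lT_l^*=I+Y_l$ with

$$
Y_l=\delta\bigl(K(u_l)+K(u_l)^*\bigr)+O(\delta^2)
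\tag{4.5}
$$

in $\|\cdot\|_{2,H}$, uniformly over $u_l\le\Lambda$.

Take $\delta=h\sqrt\nu$, and let $\chi_j$ list the eigenvalues of all these $Y_l$. Then $\max_j|\chi_j|\to0$ and $\sum_j\chi_j^2\to2h^2\mathcal I_\Lambda$. By (F4), the log-likelihood ratio with respect to $\mathbf P_{\theta,\gamma}$ is

$$
\tfrac12\sum_j\chi_j(\xi_j^2-1)-\tfrac14\sum_j\chi_j^2+o_{\mathbf P}(1)=h\Delta_\nu-\tfrac12h^2\mathcal I_\Lambda+o_{\mathbf P}(1).
$$

Here $\Delta_\nu$ is half the centred quadratic form associated with the operators $\sqrt\nu\,(K(u_l)+K(u_l)^*)$. By Lyapunov's theorem, $\Delta_\nu\overset d\to N(0,\mathcal I_\Lambda)$. The submodel is therefore locally asymptotically normal, and the lower bound is the Hájek–Le Cam local asymptotic minimax theorem [19, Theorem 3.11.5].

The pair $(Z_\nu,\Delta_\nu)$ is also asymptotically normal, and

$$
\operatorname{Cov}(Z_\nu,\Delta_\nu)=\frac{\nu}{2\mathcal I_{\Lambda,\epsilon}}\sum_{u_l\le\Lambda}\langle\Gamma(u_l),C(K(u_l))\rangle_2\to1 .
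$$

Le Cam's third lemma gives the assertion about $\hat\theta$.

Finally, let $w=\sigma B$ and $\bar R=[\bar k]$. For small $\delta$, take instead the stationary noise whose spectral density is that of $\sigma\dot B$ multiplied by

$$
1-2\delta\int_0^1\bar k(s)\cos(\omega s)\,ds .
$$

This factor is positive and bounded, so the integrated noise satisfies [A2]. Its covariance relative to $\gamma$ is $I-\delta(\bar R+\bar R^*)$. Multiplying on the left by $I+\delta R_{u_l-\theta-\delta}$ and on the right by its adjoint gives (4.5) again. ∎

#### 4.3.1 Proof of Proposition 4.2

Let $U=(-\theta,\Lambda-\theta)$ and $\phi(a)=\mathcal J(R_a-\bar R)^{1/2}$, so that $\phi\in L^2(U)$. For $a<b$ in $U$, put

$$
G_s=R_{a+s}R_{b-s},\qquad t_s=s(b-a-s).
$$

By (2.1), $G_0=G_s(I+t_sG_0)$. Since $\mathcal J^{1/2}$ obeys the triangle inequality, (2.1) also gives

$$
\mathcal J(G_s)^{1/2}\lesssim\phi(a+s)+\phi(b-s),\qquad0\le s\le(b-a)/4 .
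\tag{4.6}
$$

**Step 1.** We show that $G_0$ is bounded on $H$. If not, (F2) provides $f_n$ with $|f_n|\to0$ and $|G_0^\top f_n|=1$. By (F1), whenever $\mathcal J(G_s)$ is finite,

$$
2|\langle\Sigma G_s^\top g,g\rangle|\le\sqrt{2\mathcal J(G_s)}\,|g|^2 .
$$

Take $g=f_n+t_sG_0^\top f_n$, for which $G_s^\top g=G_0^\top f_n$. Letting $n\to\infty$ gives $2t_s\le\sqrt{2\mathcal J(G_s)}\,t_s^2$. By (4.6), $\phi(a+s)+\phi(b-s)\gtrsim1/s$, which contradicts $\phi\in L^2(U)$. Hence $R_aR_b$ is bounded on $H$ for all distinct $a,b\in U$.

**Step 2.** Suppose that $\phi(a)$ and $\phi(b)$ are finite. Choose $s\in(0,(b-a)/4)$ with $\mathcal J(G_s)<\infty$. On $H$ we have

$$
(I+t_sG_0)^*(G_s+G_s^*)(I+t_sG_0)=G_0+G_0^*+2t_sG_0^*G_0 .
$$

By (F2), $G_0^*G_0$ is HS, so $G_0$ is compact. By (F3), $G_0$ is quasinilpotent and HS on $H$.

**Step 3.** Choose $a<b$ such that $\phi$ is finite at $a$, $b$ and $m=(a+b)/2$. Then

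$$
R_m^2=G_0\bigl(I+\tfrac14(b-a)^2G_0\bigr)^{-1}
$$

is quasinilpotent and HS on $H$. By Step 2, $R_mR_b$ is HS on $H$, and hence so is

$$
R_m^3=\frac{R_m^2-R_mR_b}{b-m}+(b-m)R_m^2\cdot R_mR_b .
$$

It follows that $\|R_m^n\|_{2,H}^{1/n}\to0$. So the series

$$
R_x-R_m=\sum_{n\ge1}(m-x)^nR_m^{n+1}
$$

converges in $\|\cdot\|_{2,H}$ for every $x$. Differentiating at $x=0$ gives the claim about $V^2$ and $V^3$, and (F3) gives the formula for $\mathcal J$. ∎

### 4.4 Proof of Theorem 2.4

#### 4.4.1 Proof of part (1)

Let $K=[k]=R_a-R_b$. The right side of (2.5) equals $\|K\|_2^2$. If $w$ is a multiple of Brownian motion, differentiation identifies $H$ with $L^2$ and commutes with $K$, so equality holds. The assertion about $\mathcal I_\Lambda$ follows from (2.5) and (2.3). It remains to prove (2.5) and its converse case of equality, and we may assume $\mathcal J(K)<\infty$.

On the Sobolev space $\mathcal D=W^{1,2}(0,1)$, define

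$$
\dot w(f)=f(1)w(1)-\int_0^1f'w,\qquad(f,g)=\mathbb E[\dot w(f)\dot w(g)] .
$$

This bilinear form is continuous on $\mathcal D$. Let $\Pi f=f(1-\cdot)$. Then $\Pi[p]\Pi=[p]^\top$ for every kernel $p$, and [A3] gives $(\Pi f,\Pi g)=(f,g)$.

Replacing $w$ by $Kw$ in $\dot w(f)$ produces $\dot w(K^\top f)$. So (F1) reads

$$
(K^\top f,g)+(f,K^\top g)=\mathbb E[\dot w(f)\,\mathbf c\,\dot w(g)].
\tag{4.7}
$$

We also have $\|[p]f\|_{\mathcal D}\lesssim\|p\|\,\|f\|_{\mathcal D}$. Since $Kp=[p]k$ and $k\in\mathcal D$, both $K$ and $K^\top$ map $L^2$ boundedly into $\mathcal D$.

**Step 1.** The kernels of $K,K^2,\dots$ span a dense subspace of $L^2$. For $b=\infty$ they are multiples of $s^ne^{-as}$, $n\ge0$. For finite $b$, let $G=R_aR_b$, a multiple of $K$, and let $t=(b-a)^2/4+\pi^2j^2$ with $j\in\mathbb N$. The kernels of the partial sums of $\sum_{n\ge0}(-t)^nG^{n+1}$ converge uniformly to $e^{-(a+b)s/2}\sin(\pi js)/(\pi j)$. These functions are complete in $L^2$.

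**Step 2.** We show that the form $(\cdot,\cdot)$ is nondegenerate. Its null space $\mathcal N$ is closed in $\mathcal D$ and invariant under $\Pi$. By (4.7) it is invariant under $K^\top$. By Step 1 it is then invariant under $[p]$ and $[p]^\top$ for all $p\in L^2$.

Suppose that $0\ne f\in\mathcal N$, and choose $p$ with $\int_0^1[p]f\ne0$. Since $(V+V^\top)g$ is the constant function $\int_0^1g$, we get $1\in\mathcal N$. Constants and the functions $[p]1$ span $\mathcal D$. Thus $\mathcal N=\mathcal D$ and $w=0$, a contradiction. From now on we identify $f\in\mathcal D$ with $\dot w(f)\in\mathcal G$.

**Step 3.** The operator $S=K+K^\top$ on $L^2$ is symmetric, commutes with $\Pi$, and satisfies $\|S\|_2^2=2\|K\|_2^2$. Let $\zeta_n$ be its nonzero eigenvalues, with multiplicity. The corresponding eigenfunctions lie in $\mathcal D$, and we choose each to be even or odd under $\Pi$.

Apply the Gram–Schmidt procedure to these eigenfunctions with respect to $(\cdot,\cdot)$, as in Schur's triangularization. Even and odd functions are orthogonal for this form. So each resulting $g_n$ is even or odd, and

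$$
Sg_n-\zeta_ng_n\in\operatorname{span}(g_1,\dots,g_{n-1}).
$$

If $f$ and $g$ have the same parity, then $(K^\top f,g)=(K\Pi f,\Pi g)=(Kf,g)$. For such $f,g$, (4.7) becomes

$$
(f,\mathbf cg)=\tfrac12(Sf,g)+\tfrac12(f,Sg).
\tag{4.8}
$$

In particular $(g_n,\mathbf cg_n)=\zeta_n$. Therefore $2\mathcal J(K)\ge\sum_n\zeta_n^2=2\|K\|_2^2$, which is (2.5).

**Step 4.** Suppose that equality holds. Then $\mathbf c=\sum_n\zeta_n\,g_n\otimes g_n$ on $\mathcal G$. For $m<n$ with $g_m$ and $g_n$ of equal parity, (4.8) gives $(g_m,Sg_n)=0$. Hence $Sg_n=\zeta_ng_n$.

Using (4.8) again, and splitting $f$ into even and odd parts, we get $(Sf,g_n)=\zeta_n(f,g_n)$ for all $f\in\mathcal D$. The eigenfunction expansion of $Sf$ converges in $\mathcal D$, so $Sf$ lies in the closed span of the $g_n$. Hence $Sf=\mathbf cf$, and (4.7) reduces to $(Kf,g)=(f,K^\top g)$. By Step 1,

$$
([p]f,g)=(f,[p]^\top g)\qquad\text{for all }p\in L^2 .
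$$

Taking $p=1$ shows that $V+V^\top$ is symmetric for the form. This gives $(1,g)=\sigma^2\int_0^1g$ with $\sigma^2=(1,1)$. It follows that

$$
([p]1,g)=(1,[p]^\top g)=\sigma^2\langle[p]1,g\rangle .
$$

So $(f,g)=\sigma^2\langle f,g\rangle$ on $\mathcal D$, and $w/\sigma$ is a Brownian motion. ∎

#### 4.4.2 Proof of part (2)

Time reversal is no longer available. We use instead a perturbation of finite rank, which creates eigenvalues that can be counted.

**Lemma 1.** *Assume [A2], $V^2H\subset H$ and $V^3H\subset H$. As $a\to\infty$ and $b/a\to\infty$, with $b=\infty$ allowed,*

$$
\liminf\ 2a\,\|R_a-R_b\|_{2,H}^2\ge\tau .
$$

Part (2) is trivial if $\mathcal I_\Lambda=\infty$ for every $\Lambda$. Otherwise Proposition 4.2 and Lemma 1 apply. Given $\tau'<\tau$, there is $a_0>1+|\theta|$ such that $\mathcal J(R_a-R_b)\ge\tau'/(2a)$ whenever $a\ge a_0$ and $a_0a\le b<\infty$. By (2.3),

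$$
\mathcal I_\Lambda\ge\frac1{4\pi\Lambda}\int_{a_0}^{(\Lambda-\theta)/a_0}(\Lambda-\theta-a_0a)\frac{\tau'}{2a}\,da=\frac{\tau'}{8\pi}\log\Lambda+O(1).
$$

Letting $\tau'\uparrow\tau$ completes the proof. ∎

**Proof of Lemma 1.** Take $t$ with $\mathbb Ew(t)^2>0$, and put $h_0=\mathbb E[w(\cdot)w(t)]\in H$ and $h=V^3h_0$. Then $h,h'\in H$ and $h(0)=0$. The number $\tau'=1-\inf\operatorname{supp}h$ is at least $1-t$, so it can be made arbitrarily close to $\tau$.

We work in the complexification of $H$. For $z\in\mathbb C$, let

$$
\ell_z(g)=R_zg(1),\qquad f(z)=\ell_z(h)=\int_0^1e^{-zs}h(1-s)\,ds .
$$

The nonconstant entire function $f$ has countably many critical values. After multiplying $h$ by a real constant, we may assume that all zeros $z_n$ of $f-1$ are simple. Their real parts are bounded above, since $|f(z)|\le\|h\|_\infty/\operatorname{Re}z$ when $\operatorname{Re}z>0$.

Apply (F5) to the measure $h(1-s)\,ds-\delta_0$. It shows that $a^{-1}\sum_n\delta_{z_n/a}$ converges vaguely to $\tau'/(2\pi)$ times Lebesgue measure on the imaginary axis.

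For large $a$ we have $|f(a)|\le1/2$. Define $\tilde R_\infty=0$ and

$$
\tilde R_ag=R_ag+\frac{\ell_a(g)}{1-f(a)}R_ah .
$$

By (2.1), $\ell_zR_a=(\ell_z-\ell_a)/(a-z)$. Since $f(z_n)=1$, it follows that

$$
\ell_{z_n}\tilde R_a=\frac{\ell_{z_n}}{a-z_n}.
\tag{4.9}
$$

Let $K=R_a-R_b$ and $\tilde K=\tilde R_a-\tilde R_b$, where $b\ge2a$. We may assume $\|K\|_{2,H}<\infty$. For finite $b$,

$$
R_ah=\frac{K(h'+bh)}{b-a},\qquad R_bh=\frac{K(h'+ah)}{b-a},
$$

and for $b=\infty$ we have $R_ah=Kh$. These vectors lie in $H$, with norms $\lesssim\|K\|_{2,H}$. Also $|\ell_a(g)|\lesssim\|g\|_H/a$. Hence

$$
\|\tilde K\|_{2,H}\le\bigl(1+O(1/a)\bigr)\|K\|_{2,H}.
\tag{4.10}
$$

Each $\ell_{z_n}$ is a continuous functional on $H$, and it is nonzero because $\ell_{z_n}(h)=1$. By (4.9) it is an eigenvector of the transpose of $\tilde K$, with eigenvalue

$$
\frac{b-a}{(a-z_n)(b-z_n)} .
$$

Two such values coincide only if $z_n=z_m$ or $z_n+z_m=a+b$. The latter is impossible for large $a$. The squared HS norm dominates the sum of the squared moduli of the eigenvalues (Weyl's inequality [7]), so

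$$
\liminf\ a\|\tilde K\|_{2,H}^2\ge\liminf\ \frac1a\sum_n\frac1{|1-z_n/a|^2}\Bigl|\frac{b-a}{b-z_n}\Bigr|^2\ge\frac{\tau'}{2\pi}\int_{\mathbb R}\frac{dy}{1+y^2}=\frac{\tau'}2 .
$$

For $b=\infty$ the ratio $(b-a)/(b-z_n)$ is read as $1$. Together with (4.10), this proves the lemma. ∎

### 4.5 Proof of Theorem 2.5

**(1)** Suppose that the two laws are not singular. By (F4) they are equivalent. Put $\delta=\theta-\theta'$, $a_l=u_l-\theta$ and $T_l=I+\delta R_{a_l}$.

The residuals $r_l^{\theta'}$ are independent. They have law $\gamma'$ under $\mathbf P_{\theta',\gamma'}$ and equal $T_lw_l$ under $\mathbf P_{\theta,\gamma}$. Since $T_l\to I$ in operator norm on $L^2$, their empirical covariance converges in probability to the covariance of $\gamma'$ under the first law and to that of $\gamma$ under the second. Equivalence forces $\gamma=\gamma'$. Then (F4) gives $T_lH=H$ and

$$
\sum_l\|Y_l\|_{2,H}^2<\infty,\qquad Y_l=T_lT_l^*-I=\delta\bigl(R_{a_l}+R_{a_l}^*+\delta R_{a_l}R_{a_l}^*\bigr).
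\tag{4.11}
$$

Let $a\ne b$ be two of the values $a_l$, and let $L=I+(b-a)R_a$. Since $LR_b=R_a$,

$$
L\bigl(R_b+R_b^*+\delta R_bR_b^*\bigr)L^*=\bigl(R_a+R_a^*+\delta R_aR_a^*\bigr)+2(b-a)R_aR_a^* .
$$

So $R_aR_a^*$ and $R_a+R_a^*$ are HS on $H$. By (F3), every $R_{a_l}$ is quasinilpotent and HS on $H$. In particular $V=R_a(I-aR_a)^{-1}$ is bounded on $H$. Lemma 1 with $b=\infty$ now gives $\|R_{a_l}\|_{2,H}^2\gtrsim1/\lambda_l$ for large $|l|$.

For HS operators, the regularized determinant satisfies [7, Chapter IV]

$$
{\det}_2\bigl((I+N_1)(I+N_2)\bigr)={\det}_2(I+N_1)\,{\det}_2(I+N_2)\,e^{-\operatorname{tr}N_1N_2},
$$

and ${\det}_2(I+N_1)=1$ if $N_1$ is quasinilpotent. Since $\chi-\log(1+\chi)\le\chi^2$ for $|\chi|\le1/2$, we obtain for large $|l|$

$$
\delta^2\|R_{a_l}\|_{2,H}^2=-\log{\det}_2(I+Y_l)\le\|Y_l\|_{2,H}^2 .
$$

In two dimensions $\sum_l1/\lambda_l=\infty$. This contradicts (4.11).

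**(2)** Let $B$ and $B'$ be independent Brownian motions, and put

$$
Z(t)=t^{-5/4}B'(t),\qquad w=e^{[Z]}B .
$$

Then $Z$ is a Gaussian element of $L^1(0,1)$, and $\|w\|_\infty\le e^{\|Z\|_{L^1}}\|B\|_\infty$. By Fernique's theorem all moments are finite, and [A1] holds. By (2.1), with independent copies $(Z_l,B_l)$,

$$
x_l=\exp\Bigl(\Bigl[Z_l-\int_0^{u_l-\theta}e^{-a\,\cdot}\,da\Bigr]\Bigr)B_l .
$$

Thus $\theta$ enters only through a deterministic shift of $Z_l$. For $a\ge-\max\Theta$, the squared Cameron–Martin norm of $e^{-a\,\cdot}$ for the law of $Z$ is

$$
\int_0^1\bigl|(t^{5/4}e^{-at})'\bigr|^2dt\lesssim(1+|a|)^{-3/2}.
$$

The Cameron–Martin formula and the data processing inequality give

$$
\mathrm{KL}(\mathbf P_{\theta,\gamma},\mathbf P_{\theta',\gamma})\lesssim(\theta-\theta')^2\sum_l(1+\nu\lambda_l)^{-3/2}\lesssim\frac{(\theta-\theta')^2}{\nu}.
$$

Finiteness in both directions implies equivalence. For $|\theta-\theta'|=c\sqrt\nu$ with $c$ small, Pinsker's inequality bounds the total variation distance by $1/2$. This excludes an error that is $o_{\mathbf P}(\nu^{1/2})$ uniformly on $\Theta$. ∎
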